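# GOOD TEAMMATES WITHOUT STRENGTH: WORST-CASE OPTIMAL SPEED-UPS FOR REVERSIBLE PARTNERS UNDER RANDOM HANDOFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent takes each move with probability $p$, and a weaker partner takes the rest. We determine how much the agent can guarantee in finite deterministic tasks whose cost is the number of moves to a goal.

Suppose the partner is a reversible Markov chain and needs at most $B$ expected moves from any state. For every $p>3-2\sqrt2\approx0.172$ we give an agent whose team finishes in $O(\sqrt B)$ moves from the partner's equilibrium distribution. Below this threshold the exponent is an explicit function of $p$, smaller than one. The same bounds hold from a fixed start, with $B$ the commute time, and they are optimal in the worst case. The agent uses no solo oracle. For fixed $p$, it needs a number of simulated partner moves that is polynomial in these times, however large the state space.

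Behind this is a sharp law for arbitrary Markov partners. Optimal team time is at most a constant times a geometric mean of the partner's solo time and of what remains of that time once short cycles are cancelled.

For $p<\frac12$, solo strength is no substitute. There are tasks where correcting a perfect solo oracle, even to depth of order $\sqrt B$, gives team time $e^{\Omega(\sqrt B)}$. There are also tasks where every good memoryless teammate is polynomially slower than optimal when alone.

> *"Now, here, you see, it takes all the running you can do, to keep in the same place."*
> — Lewis Carroll, *Through the Looking-Glass* (1871)

## 1 INTRODUCTION

A person works through a maze, a puzzle or a sequence of edits, and an assistant makes an occasional move for them. The person misjudges positions and often undoes their own work. The obvious assistant plays the first move of a shortest solution. That solution may be one the person will never follow, and the two then pull against each other.

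Hamade et al. (2024) found in chess that weaker, partner-aware agents can be better teammates than a stronger engine. Anonymous (2027) accounts for this through *handoff regret*, the value lost when the partner moves in place of the agent, and proposes subtracting it from a solo oracle. Those results compare an agent with the best possible teammate, at a lookahead that grows with the horizon. They leave three questions open. How good is the best teammate, in terms of what the partner does alone? Can that guarantee be reached at decision time in a large state space? And is a strong solo player the right place to start?

We approach all three through the partner's wasted motion. Count how often the partner, alone, makes each move, and cancel the short cycles. What remains is its *net length*. A minority share of control removes a power of the cancelled part, and we find that power exactly. For reversible partners an explicit agent does this. It keeps the partner's net route and removes back-and-forth motion along it.

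**Contributions.** **(1) A speed-up law.** For every Markov partner in a deterministic goal-reaching task, and every cycle length, we bound the optimal team time with a sharp exponent (Theorem 2). **(2) An efficient teammate with no solo oracle.** For reversible partners, *veto decoding* attains the law. Once $p>3-2\sqrt2$, its time is of the order of the square root of the partner's hitting time (from equilibrium) or commute time (from a fixed start). Polynomially many samples of the partner suffice to run it (Theorems 7 and 8). **(3) Separations from strength.** For $p<\frac12$ we give tasks where corrected solo oracles are exponentially slow, where good memoryless teammates must be polynomially weaker alone, and where no power saving is possible without knowing the partner (Section 5).

## 2 RELATED WORK

**Skill-compatible agents.** The coin-flip protocol is that of Hamade et al. (2024). Related handoffs are used to train language models (Jiao et al., 2026). Anonymous (2027) proves a performance-difference identity for handoff regret and gives a two-step task in which the best teammate is weaker alone. Proposition 4 is a weighted form of such an identity, with weights that depend on the regret itself.

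**Steered random walks.** With a simple random walk as partner, the team is the biased random walk of Azar et al. (1996). Haslegrave et al. (2022) show that a controller can raise the probability of a finite-horizon event from $q$ to $q^{1-p}$. They deduce the hitting-time bound $16\,\mu(y)^{p-1}t_{\rm mix}$, where $\mu(y)$ is the stationary probability of the target. Our bounds carry no mixing-time factor, and Theorem 2 does not need reversibility. Both papers also ask about stationary probabilities. These are reciprocals of return times, which form the case $m=2$, $\Lambda_2\le2$ of Theorem 2.

Olesker-Taylor et al. (2024) obtain linear cover times on bounded-degree regular expanders. Bukh & Dubroff (2026) give $n$-vertex graphs on which every strategy needs $\Omega(n^{2-O(p)})$ steps, by reduction to a geometrically weighted path; we use the same kind of path. Beliayeu et al. (2019) show that forcing shortest-path moves at chosen vertices can slow a walk exponentially. Theorem 10 adapts their device of paths leading back to the start.

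**Simulation and square roots.** Rollouts can be used to boost the probability of a finite-horizon event efficiently (Mahloujifar et al., 2019). Here the quantity to improve is the horizon itself. Our estimator is a multilevel Picard scheme (E et al., 2021; Beck et al., 2023). Decompositions into cycles of bounded length have served before as a substitute for reversibility (Mathieu, 2006). Quantum walks also take the square root of a reversible hitting time (Szegedy, 2004; Ambainis et al., 2020). They save computation, whereas we spend computation to save real moves.

## 3 WASTED MOTION AND WHAT A TEAMMATE CAN DO WITH IT

### 3.1 Shared control on the way to a goal

A task is a finite directed graph with a goal state $\bot$; several goal states can be merged into one. A move follows an edge and costs one. The partner is a Markov kernel $P$ supported on the edges, and it reaches $\bot$ almost surely from every state. At each step an independent coin gives the move to the agent with probability $p\in(0,1)$, and otherwise to the partner. The start has law $\mu_0$, with $\mu_0(\bot)<1$.

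Write $T$ for the partner's expected time alone and $d$ for the expected distance to $\bot$, which is the solo optimum. Write $H^\pi$ for the expected team time under agent policy $\pi$, and $H^*$ for its minimum. Constants may depend on $p$ and on the cycle length $m$ below, but never on the task or the partner. Proofs are in Appendix B.

### 3.2 The net length

Let $N(x,y)$ be the expected number of moves $x\to y$ made by the partner alone, so that $\sum N=T$.

**Definition 1 (Net length).** For $m\ge2$, write $N$ as a non-negative combination of directed cycles of length at most $m$, plus a remainder $R\ge0$. The *net length* $\Lambda_m$ is the least possible value of $\sum R$.

The remainder still carries $\mu_0$ to the goal, so $d\le\Lambda_m\le T$. For $m=2$,
$$\Lambda_2=\sum_{\{x,y\}}|N(x,y)-N(y,x)|.$$
On a tree, $\Lambda_2=d$. For $p<1-\frac1m$, define
$$\theta_m(p)=\max_{z>1}\frac{\log\psi(z)}{\log z}\in(0,1),\qquad \psi(z)=\frac{(1-p)z}{1+pz/(m-1)}.\tag{1}$$
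For example, $\theta_2(0.1)\approx0.68$, and $\theta_2(p_*)=\frac12$ at $p_*=3-2\sqrt2$.

**Theorem 2 (Speed-up law).** Fix $m\ge2$.

(i) If $p<1-\frac1m$, then every task, partner and start satisfy
$$H^*\le C\,\Lambda_m^{1-\theta}\,T^{\theta},\qquad\theta=\theta_m(p).$$

(ii) If $p>1-\frac1m$, then they satisfy $H^*\le\Lambda_m/\big(1-m(1-p)\big)$.

(iii) Both bounds are sharp. In case (i) there is $z>1$ such that, for all $n,j\ge1$, some instance has $d=\Lambda_m=n$, $T=\Theta(nz^j)$ and $H^*=\Theta(nz^{\theta j})$. In case (ii) the constant cannot be lowered. For $m=2$ the partners can be taken reversible.

Thus a partner that wastes a factor $T/\Lambda_m$ alone wastes only the $\theta$-th power of that factor next to a good teammate. Neither its information nor its decision rule has to change.

The coin matters. Let $x$ be adjacent to the goal and to one dead end, which the partner almost always prefers. Then $\Lambda_2=1$. Under strict alternation, with the partner moving at $x$, no agent can help at all.

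### 3.3 Weighting handoffs by their regret

Let $H(x)$ be the optimal team time from $x$. The handoff regret at $x$ is
$$\rho(x)=PH(x)-\min_{y:\,x\to y}H(y).$$
Put $D=1+(1-p)\rho$ and $u(x,y)=H(y)-H(x)$. The proof uses only the following properties of this pair.

**Definition 3 (Certificate).** Let $\nu\ge0$. Suppose the flow $\nu(x)P(x,y)$ is written as a non-negative combination of cycles of length at most $m$, plus a remainder $R\ge0$ of mass $\Lambda$. A *certificate* is a pair $(D,u)$ such that $u$ sums to zero along each of these cycles and, on the support of the flow,
$$D(x)>0,\qquad u(x,y)\ge-D(x),\qquad(1-p)\sum_yP(x,y)u(x,y)=pD(x)-1.\tag{2}$$
Its *value* is $Z=-\sum_{x,y}\nu(x)P(x,y)u(x,y)=-\sum Ru$.

Call a pair $(p',r)$, with $0\le p'<1$ and $r\ge1$, *admissible* if
$$(1-p')t-t^r\le\frac{p'}{m-1}\qquad\text{for all }t\in[0,1].\tag{3}$$

**Proposition 4 (Weighted performance difference).** Let $(p',r)$ be admissible with $p'\le p$, and put $\kappa=(p-p')/(1-p')$. For every certificate and every $s>0$, with $a=\min(D,s)$,
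$$(1-p)s^{r-1}(Z-s\Lambda)+\kappa\sum_x\nu\,a^{r-1}D\ \le\ \sum_x\nu\,a^{r-1}.$$

Taking $p'<p$ bounds a moment of the truncated handoff regret along the partner's own trajectories. Taking $p'=p$ turns that moment into a bound on the team time.

## 4 VETO DECODING FROM A PARTNER SIMULATOR

Theorem 2 concerns the optimal agent, whose definition involves the whole state space. We now give an explicit agent for *reversible* partners. This means that $P$, extended to $\bot$, is irreducible and has a stationary law $\mu$ for which $c(x,y)=\mu(x)P(x,y)$ is symmetric.

The main example is a *softmax partner* in a task where every move can be undone. It picks a neighbour $y$ with probability proportional to a weight $w(y)>0$, the exponential of its own evaluation of $y$. Then $c(x,y)\propto w(x)w(y)$ on edges. The evaluation may be arbitrarily wrong.

Let $g=\mu_0/\mu$, and let $\tau$ be the time at which the partner alone reaches the goal. Define
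$$h(x)=\mathbb E_x\sum_{t<\tau}g(X_t),\qquad B=\max_xh(x).$$
Two starts are of particular interest.

- **Equilibrium start**, $\mu_0=\mu$. Here $h(x)$ is the partner's solo time from $x$, and $B$ is its worst solo time.
- **Fixed start** at $x_0$. Here $h$ is proportional to the expected number of visits to $x_0$, and $B$ is the partner's commute time between $x_0$ and $\bot$.

**Definition 5 (Veto agent).** Let $W$ be the unique solution of $W(\bot)=0$ and
$$W(x)=p\,h(x)+(1-p)\,\mathbb E_{Y\sim P(x,\cdot)}\min\{W(x),W(Y)\}.\tag{4}$$
The agent plays
$$\pi(y\mid x)\ \propto\ P(x,y)\,\big(W(x)-W(y)\big)^+ .$$
If all these weights vanish, it imitates the partner.

Equation (4) describes a short auxiliary game. The partner proposes moves, and each can be vetoed. Before each proposal the game stops with probability $p$, at cost $h$. This is a contraction with factor $1-p$, however long the real task is. The policy is unchanged when $h$ is rescaled, so neither start requires knowledge of $\mu$.

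**Proposition 6 (Same net route).** For every reversible partner and start, the veto team has the same net flow across every edge as the partner alone, and
$$H^{\rm veto}=\frac{\mathbb E_\mu[h-W]}{1-p}.$$

**Theorem 7 (Optimal speed-up).** Let the partner be reversible.

(i) For every start, $H^{\rm veto}$ obeys the bounds of Theorem 2 with $m=2$.

(ii) For an equilibrium or fixed start,
$$H^{\rm veto}\le\begin{cases}C\,B^{\theta_2(p)},&p<p_*,\\[2pt] C\sqrt B\,\log(2B),&p=p_*,\\[2pt] \sqrt{\dfrac{1-p_*}{p(p-p_*)}}\;\sqrt B,&p>p_*.\end{cases}$$

(iii) For either start there are softmax partners on paths, with $B\to\infty$, for which every agent needs $\Omega(\sqrt B)$ moves. For $p<\frac12$ there are others for which every agent needs $\Omega(B^{\theta_2(p)})$.

With a fair coin the bound is $2.25\sqrt B$. Up to a constant, a share of $18\%$ already gives the worst-case guarantee of full control.

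**Theorem 8 (Polynomial sampling cost).** Fix $p$. Consider a reversible partner and an equilibrium or fixed start. Suppose the agent can sample $P(x,\cdot)$ and can recognise the goal and, in the fixed case, the start. Suppose it knows an integer $\bar B\ge2$ that bounds both $B$ and the partner's solo time from every state. Then it can achieve team time at most
$$2H^{\rm veto}+2,$$
using $\bar B^{O(1)}$ samples per decision in expectation.

The exponent depends only on $p$. The agent never evaluates a shortest path, and it plays only moves that the simulated partner has proposed.

## 5 WHAT STRENGTH DOES NOT BUY

Throughout this section $p<\frac12$ is fixed, all moves can be undone, and all partners are softmax partners.

### 5.1 Correcting a solo oracle

The decoder $\mathrm{HAD}_{\lambda,k}$ of Anonymous (2027) has the following form for undiscounted costs, without clipping. Start from the exact distance $V^{(0)}$ to the goal. Off the goal, set
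$$V^{(i)}(x)=1+\min_{y}V^{(i-1)}(y)+\lambda(1-p)\Big[PV^{(i-1)}(x)-\min_yV^{(i-1)}(y)\Big],$$
with minima over successors of $x$. Then play greedily for $V^{(k)}$. The case $k=0$ is perfect solo play.

**Theorem 9 (Corrected strength can trap the team).** For arbitrarily large $n$ there is an instance with the following properties, both for an equilibrium start and for a fixed start.

- The partner has $B=O(n^2)$.
- For every $\lambda$ and every $k\le n/4$, $\mathrm{HAD}_{\lambda,k}$ has team time $e^{\Omega(n)}$.

The oracle and the partner model are both exact here. For $p_*<p<\frac12$, the veto agent takes $O(n)$ moves on the same instance.

### 5.2 The price of being a good teammate

**Theorem 10 (Polynomially weaker alone).** For arbitrarily large $n$ there is an instance with a fixed start, $d=4\sqrt n$ and $H^*=O(n)$, in which the following holds for a constant $c>0$. Every memoryless agent, possibly randomised, with expected solo time $S\le n/8$ has team time at least $\frac12e^{cn/S}$.

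So a memoryless agent with polynomial team time is slower than the solo optimum by a factor $\Omega(\sqrt n/\log n)$. The theorem does not cover agents with memory, which may notice that the partner has stopped moving.

### 5.3 Playing without a partner model

**Proposition 11 (The partner must be known).** For arbitrarily large $n$ there is a task with a fixed start and $n$ partners, each with $T=O(n\log n)$ and $\Lambda_2=O(\log n)$. Any agent that knows the task, but learns about its partner only by playing, needs $\Omega(n)$ expected moves with one of them.

This agent may have unlimited memory and computation. With a simulator, the veto agent needs only $O(n^{\theta_2(p)}\log n)$ moves.

## 6 CONCLUSION

In deterministic goal-reaching tasks, the partner's solo behaviour determines a sharp worst-case guarantee for its best teammate. For reversible partners, that guarantee is attained by a short correction of the partner's own values. A much deeper correction of the solo optimum can be exponentially worse than leaving the partner alone.

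The results need a random schedule, and the decoder needs an exact simulator. We have not treated chance moves or opponents, so the theorems do not apply to chess as they stand. We have not optimised the sampling exponent. Two questions remain open: whether the logarithm at $p=p_*$ is needed, and whether Theorem 2 can be attained efficiently for irreversible partners.

## A AUXILIARY RESULTS

We use three standard facts.

1. Every team reaches the goal almost surely, since $p<1$. Hence the optimal team time satisfies $H(\bot)=0$ and $H(x)=1+p\min_{y:\,x\to y}H(y)+(1-p)PH(x)$ (Bertsekas & Tsitsiklis, 1991).
2. The commute time between $x_0$ and $\bot$ equals the expected number of visits to $x_0$ before $\bot$, starting from $x_0$, divided by $\mu(x_0)$. For a reversible chain it also equals $\sum_{x,y}c(x,y)$ times the effective resistance between them, under any scaling of $c$ (Aldous & Fill, 2002, Chapters 2 and 3).
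3. For $q\ge2$, the mean of $k$ independent copies of $V$ is within $C_q\|V\|_q/\sqrt k$ of $\mathbb EV$ in $L^q$. This follows from the Marcinkiewicz–Zygmund inequality.

**Lemma 12 (Admissible exponents).** Let $0<p<1-\frac1m$. The maximum in (1) is attained and lies in $(0,1)$. For $r\ge1$, the pair $(p,r)$ is admissible exactly when $r\le1/\theta_m(p)$. If $1\le r'<1/\theta_m(p)$, then $(p',r')$ is admissible for some $p'<p$.

*Proof. Step 1: the maximum.* We have $\psi(1)<1<\psi(\infty)<\infty$. The ratio in (1) therefore tends to $-\infty$ as $z\downarrow1$, and to zero from above as $z\to\infty$. So it has a positive maximum. This is below one because $\psi(z)<z$.

*Step 2: admissibility.* Inequality (3) at $p'=p$ is automatic unless $(1-p)t-p/(m-1)>0$. In that case write this quantity as $1/z$. Then $t=1/\psi(z)$, and $z$ ranges over the values with $\psi(z)\ge1$. The inequality becomes $r\log\psi(z)\le\log z$.

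*Step 3: slack.* Lowering the exponent to $r'$ makes (3) strict on $(0,1)$. It is also strict at both endpoints. By compactness it survives a small decrease of $p$. □

For $m=r=2$, condition (3) reads $(1-p')^2\le4p'$, which is $p'\ge p_*$. At $p_*$ equality holds for an interior $t$. Hence $\theta_2(p_*)=\frac12$, and $\theta_2(p)>\frac12$ for $p<p_*$.

**Lemma 13 (Cycle inequality).** Let $(p',r)$ be admissible, $s>0$ and $\ell\le m$. For $1\le i\le\ell$, let $D_i>0$ and $u_i\ge-D_i$, with $\sum_iu_i=0$. Put $\varphi_i=\min(D_i,s)^{r-1}$. Then
$$\Gamma:=\sum_i\varphi_i\big[(1-p')u_i-p'D_i\big]\le0.$$
If moreover $\ell=2$ and $p'\max_iD_i\ge2s$, then $\Gamma\le-s^r$.

*Proof.* Let $D_1$ be the largest, and put $t_i=D_i/D_1$. Then $t_i^{r-1}\varphi_1\le\varphi_i\le\varphi_1$. Eliminating $u_1$ and using $-u_i\le D_i$ gives
$$\Gamma\le(1-p')\sum_{i>1}(\varphi_1-\varphi_i)D_i-p'\sum_i\varphi_iD_i.\tag{5}$$
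The right side equals
$$\sum_{i>1}\big[(1-p')\varphi_1D_i-\varphi_iD_i\big]-p'\varphi_1D_1\ \le\ \varphi_1D_1\Big[\sum_{i>1}\big((1-p')t_i-t_i^r\big)-p'\Big].$$
This is at most zero by (3).

For the second claim, $\varphi_1-\varphi_2$ vanishes unless $D_2<s$. So the first term of (5) is at most $s^r$, while $p'\varphi_1D_1\ge2s^r$. □

**Lemma 14 (Barriers).** Suppose that at positions $1,\dots,\ell$ of a path the team steps left with conditional probability at least $\beta>\frac12$, and otherwise right. Put $\omega=(1-\beta)/\beta$. From position $1$, it reaches $\ell+1$ before $0$ with probability at most $\omega^\ell$. From position $\ell$, it does so with probability at most $\omega$.

*Proof.* Until exit, $\omega^{-\text{position}}$ is a bounded positive supermartingale. Apply optional stopping. □

## B DEFERRED PROOFS

### Proof of Proposition 4

Write $\varphi=a^{r-1}$. We evaluate in two ways the sum
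$$\Sigma=\sum_{x,y}\nu(x)P(x,y)\,\varphi(x)\big[(1-p')u(x,y)-p'D(x)\big].$$

*Step 1: by states.* By (2),
$$\Sigma=\frac{1-p'}{1-p}\sum_x\nu\,\varphi\,(\kappa D-1).\tag{6}$$

*Step 2: by cycles.* Each cycle contributes at most zero, by Lemma 13. The remainder contributes at most $(1-p')\sum R\varphi u$, and
$$\sum R\varphi u=-s^{r-1}Z+\sum R\,(s^{r-1}-\varphi)(-u)\le-s^{r-1}Z+s^r\Lambda.$$
The inequality holds because $s^{r-1}-\varphi(x)$ is non-zero only when $D(x)<s$, and then $-u(x,y)<s$. Comparing with (6) proves the claim. □

### Proof of Theorem 2

*Step 1: a certificate.* Take the partner's flow $N$ with an optimal decomposition. Then $\sum\nu=T$ and $\Lambda=\Lambda_m$. Define $D$ and $u$ as in Section 3.3. The Bellman equation gives
$$D(x)=H(x)-\min_{y:\,x\to y}H(y)\ge1,$$
so $u\ge-D$. Also
$$(1-p)\sum_yP(x,y)u(x,y)=(1-p)(\rho-D)=pD-1.$$
Increments of $H$ sum to zero on cycles. Telescoping along the partner's trajectory gives $Z=H^*$.

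The next two steps bound the value $Z$ of any certificate for this decomposition. We may assume $Z>0$.

*Step 2: part (i).* Put $r=1/\theta$, $r'=\max(1,r-1)$ and $s=Z/(2\Lambda)$. By Lemma 12, choose $p'<p$ with $(p',r')$ admissible, and let $\kappa=(p-p')/(1-p')$. Proposition 4 and Hölder's inequality give
$$\kappa\sum\nu a^{r'}\le\sum\nu a^{r'-1}\le\Big(\sum\nu a^{r'}\Big)^{1-1/r'}T^{1/r'}.$$
Therefore
$$\Big(\frac1T\sum\nu a^{r'}\Big)^{1/r'}\le\frac1\kappa.\tag{7}$$
Since $r-1\le r'$, it follows that $\sum\nu a^{r-1}\le T\kappa^{1-r}$. Now apply Proposition 4 with the pair $(p,r)$:
$$(1-p)\Big(\frac Z{2\Lambda}\Big)^{r-1}\frac Z2\le T\kappa^{1-r}.$$
Hence
$$Z\le2\Big(\frac\Lambda\kappa\Big)^{1-\theta}\Big(\frac T{1-p}\Big)^{\theta}.$$

*Step 3: part (ii).* With $p'=1-\frac1m$, every $r'\ge1$ is admissible, and $\kappa=1-m(1-p)$. Take $s=Z/\Lambda$. The derivation of (7) applies for every $r'$. Letting $r'\to\infty$ gives $\min(D,s)\le1/\kappa$ on the support of $\nu$.

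If $s\le1/\kappa$, we are done. Otherwise $D\le1/\kappa$ on that support, so $Z=-\sum Ru\le\Lambda/\kappa$.

*Step 4: the extremal instances.* Fix $K>0$. A level-$0$ link from $x$ to $x'$ is a single forced move. A level-$j$ link offers two moves at $x$:

- the forward move to $x'$, which the partner takes with probability $1/(1+K)$;
- a mistake, which leads to a new state from which $m-1$ level-$(j-1)$ links in series return to $x$.

All intermediate states are new. The task is $n$ level-$j$ links in series.

Each mistake edge forms an $m$-cycle with the forward edges of its $m-1$ return links. In any complete run, the edges of this cycle are used equally often. Cancelling these cycles leaves the $n$ top-level forward edges, so $d=\Lambda_m=n$.

The optimal agent always moves forward, since a mistake only returns to the same state. The expected number of mistakes at the tail of a link, per crossing, is $K$ for the partner and $K'=(1-p)K/(1+pK)$ for the team. With $z=(m-1)K$, we have $(m-1)K'=\psi(z)$. The crossing times for the partner and the team therefore satisfy
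$$t_j=1+K+z\,t_{j-1},\qquad t'_j=1+K'+\psi(z)\,t'_{j-1},\qquad t_0=t_0'=1.$$

*Step 5: part (iii).* In case (i), take the maximiser $z$ in (1). Then $t_j=\Theta(z^j)$ and $t'_j=\Theta(z^{\theta j})$. In case (ii), let $j\to\infty$ and then $K\to\infty$. This gives $t'_j\to1/(1-m(1-p))$.

For $m=2$ the underlying graph is a tree. Allow each top-level edge to be reversed, with a small positive partner probability. The partner becomes reversible and $d=\Lambda_2=n$ still holds. The new moves are useless to the agent, and the times converge to those above as the probability tends to zero. □

### Proof of Proposition 6

*Step 1: a candidate flow.* The map in (4) preserves non-negativity, so $W\ge0$. Put $f=(h-W)/(1-p)$. Rearranging (4) gives
$$\sum_yP(x,y)\big(W(x)-W(y)\big)^+=p\,f(x).\tag{8}$$
In particular $f\ge0$. Define
$$F(x,y)=c(x,y)\big[(1-p)f(x)+(W(x)-W(y))^+\big].$$
By (8), $F(x,y)$ is $\mu(x)f(x)$ times the team's transition probability. Also $F(\bot,\cdot)=0$.

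*Step 2: conservation.* Since $h=W+(1-p)f$,
$$F(x,y)-F(y,x)=c(x,y)\big(h(x)-h(y)\big).\tag{9}$$
Off the goal, $h-Ph=g$. Summing (9) over $y$ therefore gives
$$\mu(x)f(x)=\mu_0(x)+\sum_yF(y,x)\qquad(x\ne\bot).$$
These are the equations for the team's expected visit counts. They have a unique solution, because the team is absorbed almost surely. So the visit counts are $\mu f$, and $H^{\rm veto}=\mathbb E_\mu f$.

*Step 3: the partner's flow.* By reversibility, $\mu h$ solves the corresponding equations for the partner alone. Hence $N(x,y)=c(x,y)h(x)$, whose net flow is also (9). □

### Proof of Theorem 7

*Step 1: the veto chain.* Let $Q$ be the kernel that draws $Y\sim P(x,\cdot)$, moves there if $W(Y)<W(x)$, and otherwise stays at $x$. Then $W=ph+(1-p)QW$, and so
$$f=h-Qh+(1-p)Qf.$$
Define $D$ by
$$\mu(x)D(x)=\sum_{t\ge0}(1-p)^t(\mu Q^t)(x).$$
Then $D\ge1$ and $\mathbb E_\mu D=1/p$. Iterating the equation for $f$ gives
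$$H^{\rm veto}=\sum_x\mu D\,(h-Qh)=\sum_{x,y:\,W(y)<W(x)}c(x,y)\,D(x)\,\big(h(x)-h(y)\big).\tag{10}$$

*Step 2: a certificate.* Set
$$u(x,y)=\begin{cases}-D(x),&W(y)<W(x),\\ D(y),&W(y)>W(x),\\0,&W(y)=W(x).\end{cases}$$
Then $u$ is antisymmetric and $u(x,y)\ge-D(x)$. The definition of $D$ gives
$$\mu(x)D(x)=\mu(x)+(1-p)\sum_y\mu(y)D(y)Q(y,x).$$
By reversibility, this becomes
$$D(x)=1+(1-p)\Big[D(x)+\sum_yP(x,y)u(x,y)\Big].$$
So (2) holds at every state, including $\bot$. Thus $(D,u)$ is a certificate with $m=2$ for any $\nu$.

For the flow $N(x,y)=c(x,y)h(x)$, its value is the right side of (10). Steps 2 and 3 of the proof of Theorem 2 now give part (i).

*Step 3: the energy of $h$.* For an unordered edge $e=\{x,y\}$ with $x\ne y$, write $c_e=c(x,y)$ and $\Delta_e=|h(x)-h(y)|$. Then
$$\Delta_e\le B,\qquad\sum_ec_e\Delta_e^2=\sum_x\mu\,h\,(h-Ph)=\mathbb E_{\mu_0}h\le B.\tag{11}$$
In the next two steps we use the stationary flow $c$, for which $\nu=\mu$. It consists of loops and of one two-cycle of weight $c_e$ for each edge, with no remainder.

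*Step 4: $p>p_*$.* Apply Proposition 4 to $c$, with the pair $(p_*,2)$ and $s\ge\max D$. This gives
$$\frac{p-p_*}{1-p_*}\,\mathbb E_\mu D^2\le\mathbb E_\mu D=\frac1p.$$
By Cauchy–Schwarz in (10), together with (11), we have $H^{\rm veto}\le(B\,\mathbb E_\mu D^2)^{1/2}$. This is the stated bound.

*Step 5: $p\le p_*$.* Put $r=1/\theta_2(p)\in(1,2]$. Let $E_t$ be the set of edges with an endpoint where $D\ge t$, and let $c(E_t)$ be their total weight.

Use (6) for the flow $c$, with $p'=p$ and $s=pt/2$. By Lemma 13, every cycle has $\Gamma\le0$, and those from $E_t$ have $\Gamma\le-s^r$. Hence, by Jensen's inequality,
$$s^r\,c(E_t)\le\mathbb E_\mu\min(D,s)^{r-1}\le p^{1-r}.$$
So $c(E_t)\le\min(1,Ct^{-r})$. By (10) and (11),
$$H^{\rm veto}\le\int_0^\infty\sum_{e\in E_t}c_e\Delta_e\,dt\le\int_0^\infty\min\Big\{\sqrt{B\,c(E_t)},\ B\,c(E_t)\Big\}\,dt.$$
Use the first bound for $t\le B^{1/r}$ and the second beyond it. For $r<2$, both parts are $O(B^{1/r})$. For $r=2$, their sum is $O(\sqrt B\log 2B)$, since $B\ge1$. This proves part (ii).

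*Step 6: lower bounds.* Take the path $0,\dots,n$ with goal $0$ and weights $w(i)=z^{i/2}$. The fixed start is $n$.

For $z=1$, both starts have $B=\Theta(n^2)$ and $d=\Omega(n)$.

Now let $z$ be the maximiser in (1) for $m=2$. Both starts have $B=\Theta(z^n)$, and $\mu(n)=\Omega(1)$. The optimal agent always steps towards $0$. Its team's time $t_i$ to go from $i$ to $i-1$ satisfies $t_n=1$ and
$$t_i=1+\psi(z)+\psi(z)\,t_{i+1}.$$
Hence $t_1\ge\psi(z)^{n-1}=\Omega(B^{\theta_2(p)})$. □

### Proof of Theorem 8

Every operation below is positively homogeneous in $g$, and the final choice is scale-invariant. So the algorithm can run with $g=1$ or $g=\mathbf 1_{x_0}$, while we analyse it with $g=\mu_0/\mu$.

*Step 1: rollouts.* Choose an integer $q\ge2$ with $\alpha=2^{1/q}(1-p)<1$. One partner rollout from $x$ gives $G(x)=\sum_{t<\tau}g(X_t)$, whose mean is $h(x)$. Expand $G^q$ over ordered times and condition successively. This gives $\mathbb EG^q\le q!\,B^q$, so $\|G\|_q\le qB$.

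*Step 2: estimating $W$.* Let $M$ be a large integer, and let $\operatorname{Mean}_k$ denote an average of $k$ independent copies. Put $\widehat W_0=0$ and $\widehat W_n(\bot)=0$. For other states define
$$\widehat W_n(x)=p\operatorname{Mean}_{M^n}[G(x)]+(1-p)\sum_{l=1}^{n-1}\operatorname{Mean}_{M^{n-l}}[U_l-U_{l-1}],$$
where $U_l=\min\{\widehat W_l(x),\widehat W_l(Y)\}$. Each copy of $U_l-U_{l-1}$ draws one $Y\sim P(x,\cdot)$ and makes four fresh recursive calls.

Let $e_n=\max_x\|\widehat W_n(x)-W(x)\|_q$, so that $e_0\le B$. The error of a minimum is at most the larger of the two errors. Therefore
$$\big\|U_l-\min\{W(x),W(Y)\}\big\|_q\le2^{1/q}e_l.$$
The expectations telescope to $\mathbb E\widehat W_n(x)=ph(x)+(1-p)\mathbb EU_{n-1}$. So the bias is at most $\alpha e_{n-1}$. Adding the fluctuations of the averages,
$$e_n\le\alpha e_{n-1}+C_q\,qB\,M^{-n/2}+C_q\sum_{l=1}^{n-1}M^{-(n-l)/2}(e_l+e_{l-1}).$$

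Put $\sigma=(1+\alpha)/2$. Choose $M$, depending only on $p$, so large that
$$\frac\alpha\sigma+C_q\Big(q+1+\frac1\sigma\Big)\sum_{i\ge1}(\sigma\sqrt M)^{-i}\le1.$$
Induction gives $e_n\le B\sigma^n$.

*Step 3: cost.* Let $k_n$ count the rollouts and single draws used by $\widehat W_n$. Then $k_0=0$ and
$$k_n\le M^n+\sum_{l=1}^{n-1}M^{n-l}(1+2k_l+2k_{l-1}).$$
By induction, $k_n\le(6M)^n$. Each rollout has expected length at most $\bar B$. So mean absolute error $\xi\in(0,1)$ costs $(\bar B/\xi)^{O(1)}$ samples in expectation.

*Step 4: choosing a move.* At $x$, draw $Y_1,\dots,Y_J$ from $P(x,\cdot)$. Estimate each weight $v_i=(W(x)-W(Y_i))^+$ by
$$\hat v_i=\big(\widehat W(x)-\widehat W(Y_i)\big)^+,$$
so that $\mathbb E|\hat v_i-v_i|\le2\xi$. Play $Y_i$ with probability proportional to $\hat v_i$. If all the estimates vanish, play $Y_1$.

Suppose $f(x)>0$. By (8), $\bar v:=\mathbb Ev_i=pf(x)$. For any set $A$, the conditional probability of playing in $A$ differs from $\sum_i\hat v_i\mathbf 1_A(Y_i)/(J\bar v)$ by at most $|\sum_i\hat v_i-J\bar v|/(J\bar v)$. Also
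$$\mathbb E\Big[\sum_iv_i\mathbf 1_A(Y_i)\Big]\Big/(J\bar v)=\pi(A\mid x).$$
Since $0\le v_i\le B$, the total variation error at $x$ is at most
$$\frac{4\xi+B/\sqrt J}{p\,f(x)}.$$

*Step 5: the whole run.* Couple this agent with the exact veto agent until they first differ. The exact team visits $x$ an expected $\mu(x)f(x)$ times. So they ever differ with probability at most $(4\xi+B/\sqrt J)/p$. Polynomial choices of $1/\xi$ and $J$ make this at most $1/\bar B$.

After $\bar B$ steps, let the agent imitate the partner. If $\hat\tau$ is the resulting team time, then
$$\mathbb E\hat\tau\le\mathbb E\min(\hat\tau,\bar B)+\bar B\,\mathbb P(\hat\tau>\bar B)\le2\,\mathbb E\min(\hat\tau,\bar B)\le2(H^{\rm veto}+1).\qquad\square$$

For the remaining proofs, fix $K\ge2$ such that
$$\beta=(1-p)\frac{K^2}{1+K^2}>\frac12,$$
which is possible because $p<\frac12$. Put $\omega=(1-\beta)/\beta$. Along a path whose weights fall by a factor $K$ per vertex, the team steps towards the heavier end with probability at least $\beta$, whatever the agent does.

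### Proof of Theorem 9

*Step 1: the instance.* Let $4$ divide $n$. Join $x_0$ to $\bot$ by a short path with $n$ edges and a long path with $3n$ edges. The $i$-th interior vertex of the short path has weight $K^{-i}$. All other vertices have weight one.

The total edge weight is $O(n)$, and the resistance between $x_0$ and $\bot$ is at most $3n$. So their commute time is $O(n^2)$. From any state the partner reaches $\{x_0,\bot\}$ in $O(n^2)$ expected steps. Hence $B=O(n^2)$ for both starts.

*Step 2: the decoder pushes backwards.* Label the long path $y_0=x_0,y_1,\dots,y_{3n}=\bot$. For $0\le i\le n$ we have $V^{(0)}(y_i)=n+i$. The recursion is translation-invariant in the interior of this path. By induction, $V^{(k)}(y_i)-i$ is constant on $k\le i\le n-k$.

For $k\le n/4$, the agent therefore steps towards $x_0$ whenever $n/4<i<3n/4$. On this stretch the team does so with probability $(1+p)/2$.

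*Step 3: two barriers.* Start at any $y_i$ with $i\le n/4$. To finish, the team must cross either this stretch or the first $n-2$ interior vertices of the short path. By Lemma 14, each attempt succeeds with probability at most $e^{-cn}$, for a constant $c>0$.

At most one attempt begins per step. So the team finishes by time $t$ with probability at most $te^{-cn}$, and its expected time is $e^{\Omega(n)}$. These starting states include $x_0$ and have equilibrium mass $\Omega(1)$. □

### Proof of Theorem 10

*Step 1: the instance.* Let $n=b^2$ with $b$ large. The *road* is the path $0,\dots,n$, with all weights one, start $0$ and goal $n$. For each $0\le j<b$, add two paths.

- A *shortcut* $jb,\ v_j,\ y_j,\ v'_j,\ (j+1)b$. Its three interior vertices have weight $K^{-n}$.
- A *slide* $y_j,\ z_{j,1},\dots,z_{j,n-1},\ 0$, with $w(z_{j,i})=K^{i-n}$.

The shortcuts give $d=4b$.

*Step 2: a good teammate.* Let the agent move forward on the road, move towards $0$ on a slide, and leave the interior of a shortcut at once. Put
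$$C'=\max\{1/p,\ 1/(2\beta-1)\},\qquad C=(C'+2)/p.$$
Define $\Phi(i)=C(n-i)$ on the road and $\Phi(z_{j,i})=Cn+C'(n-i)$ on slides. On shortcut interiors let $\Phi=(C+C')n$, its maximum.

The expected change of $\Phi$ is at most $-(2\beta-1)C'$ on slides and at most $-pC'$ on shortcut interiors. From the road, the partner enters a shortcut with probability at most $K^{-n}$. The expected change there is thus at most
$$-pC+C'+K^{-n}(C+C')n.$$
All three bounds are at most $-1$ for large $n$. Hence $H^*\le\Phi(0)=Cn$.

*Step 3: a fast soloist uses the shortcuts.* Let $\pi$ be memoryless with solo time $S\le n/8$. Put
$$\alpha_j=\pi(v_j\mid jb)\,\pi(y_j\mid v_j).$$
In a solo run, let $I_j$ be the index of the first visit to $jb$ that is followed by these two moves, or $\infty$ if there is none. Then $\mathbb P(I_j\le t)\le t\alpha_j$.

With probability at least $\frac12$, the run has length at most $2S\le n/4$. Such a run traverses no complete slide, and crosses at most $b/4$ blocks by road. So at least $3b/4$ of the $I_j$ are finite. The finite ones sum to at most $2S$, so at least $b/2$ of them are at most $8S/b$. Taking expectations,
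$$\frac b4\le\frac{8S}b\sum_j\alpha_j,\qquad\text{so}\qquad\sum_j\alpha_j\ge\frac n{32S}.$$

*Step 4: shortcuts send the team back.* Consider one team excursion from $0$, ending at $0$ or at the goal. It begins by climbing a complete slide with probability at most $\omega^{n-1}$. Otherwise it can reach the goal only by visiting $0,b,2b,\dots$ in order.

At its first visit to $jb$, the team moves to $y_j$ in two steps with probability at least $p^2\alpha_j$. It then enters the slide with probability at least $(1-p)/2$. By Lemma 14, it then reaches $0$ before returning to $y_j$ with probability at least $1-\omega$.

With $c_0=p^2(1-p)(1-\omega)/2$, the excursion therefore succeeds with probability at most
$$\omega^{n-1}+\prod_j(1-c_0\alpha_j)\le2e^{-cn/S}.$$
Excursions are independent and identically distributed, and each takes at least one step. The bound follows. □

### Proof of Proposition 11

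*Step 1: the instances.* Join $x_0$ to $\bot$ by $n$ internally disjoint paths with $L$ edges each. Choose $L=O(\log n)$ so that $\omega^{L-3}\le1/n$.

For a reference partner $P_0$, the $i$-th interior vertex of every path has weight $K^{1-i}$, and $x_0$ and $\bot$ have weight one. Partner $P_j$, for $1\le j\le n$, differs only in giving weight one to all of path $j$.

For $P_j$, the total edge weight is $O(n)$ and the resistance is at most $L$. So $T=O(nL)$. By (9), the net flow on every path points to the goal, so $\Lambda_2=L$.

*Step 2: indistinguishability.* Fix an agent and put $t=\lfloor n/4\rfloor$. With $P_0$, the team enters at most $t$ paths in $t$ steps. So some path $j$ is entered with probability at most $\frac14$. By Lemma 14, the team finishes within $t$ steps with probability at most $\frac14$.

The partners $P_0$ and $P_j$ agree at $x_0$ and on all other paths. Their runs can therefore be coupled until path $j$ is entered. With $P_j$, the team is unfinished at time $t$ with probability at least $\frac12$, so its expected time is at least $t/2$. □
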